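\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
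\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\kuni}{\kappa_{\mathrm{uni}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{Gap}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\hel}{Hel}
\DeclareMathOperator{\subopt}{subopt}

\title{Offline Reinforcement Learning in Massive Populations:\\
Minimax Rates for Learning Mean-Field Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many large-population games, agents interact through an unknown $d$-dimensional average of population features, and the logs record only a sample of the population.
For a finite model class $\Theta$, \citet{makkar2026} showed that $N$ episodes with $K$ population samples per stage give a Nash gap of order $\sqrt{\log|\Theta|/N}+1/\sqrt K$.
Their bound does not improve when $d$ is small, and it requires a lower bound on every nonzero transition probability.
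\emph{What is the true cost of observing a population through finite samples?}
We determine the minimax Nash gap up to universal constants, jointly in $N$, $K$, $d$, $|\Theta|$, the horizon $H\ge2$, the Lipschitz scale and the coverage coefficient.
No lower bound on transition probabilities is needed.
With the other parameters fixed, the optimal snapshot term is $K^{-1/2}\min\{1,\sqrt{d/\Lambda}\}$, where $\Lambda\asymp\min\{K,\log(e+N/K)\}$.
It decreases as episodes accumulate, down to the floor $\sqrt{\min\{d,K\}}/K$.
Our learner replaces the empirical representation by a signed measure and compares models in pairs.
\end{abstract}

\section{Introduction}

A driver on a road network, or a bidder in a large market, is affected by the other participants mainly through a few aggregate quantities.
Mean-field games \citep{huang2006,lasry2007} model such systems by one representative agent who responds to the law of the population.
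\citet{makkar2026} recently formulated an offline learning problem in which rewards and transitions depend on this law through the mean of an unknown feature map with values in $\RR^d$.
The learner sees $N$ trajectories of length $H$, and $K$ samples of the surrounding population at each stage of each trajectory.

Their main guarantee is a Nash gap of order $H\sqrt{\kuni\,s}$, where $\kuni$ is a coverage coefficient and
\begin{equation}
\label{eq:old}
s\asymp\frac{H(1+\log(1/\tau))\log(|\Theta|/\delta)}{N}
+\frac{B_f^2}{K}\sum_{h}\Bigl(\frac{L_{T,h}^2}{\tau}+L_{r,h}^2\Bigr).
\end{equation}
Here $B_f$ bounds the features, $L_{r,h}$ and $L_{T,h}$ are Lipschitz constants, and every nonzero transition probability is assumed to be at least $\tau$.
To our knowledge this is the best guarantee for the problem, and no lower bound is known.
The factor $1/\tau$ is at least the size of the largest transition support, which can be the whole state space.
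The second term also stays the same however many episodes are logged and however small $d$ is.
This leads to our question: \textit{how accurately can an equilibrium be learned from finite snapshots, and what does a low-dimensional representation contribute?}

We answer it up to universal constants.
Let $\lambda>0$ satisfy $B_f^2\sum_h(L_{r,h}^2+L_{T,h}^2)\le H\lambda^2$, and for $u>0$ put
\begin{equation}
\label{eq:rate}
\Phi(u)\coloneqq\frac uN+\frac{\lambda^2}{K}\min\Bigl\{1,\frac{d}{\Lambda(u)}\Bigr\},
\qquad
\Lambda(u)\coloneqq\min\Bigl\{K,\ \log\Bigl(e+\frac Nu\min\Bigl\{1,\frac{H\lambda^2}{K}\Bigr\}\Bigr)\Bigr\}.
\end{equation}
For $H\ge2$, over classes of at most $M$ models and instances with coverage coefficient at most $\kappa_0$, where $\kappa_0\ge1$, the minimax Nash gap is of order
\[
\min\Bigl\{H,\ \sqrt{\kappa_0H^3\,\Phi(\log M)}\Bigr\}.
\]

The closest work is \citet{makkar2026}.
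We keep their model, their coverage coefficient and their planner, which adapts that of \citet{zhang2023}.
We change the confidence set and add the lower bound.
Two ideas come from elsewhere.
The transition from $K^{-1/2}$ through $(K\log N)^{-1/2}$ to $K^{-1}$ is known for the one-dimensional problem of learning a population of coin biases \citep{li2015,tian2017,vinayak2019}.
To obtain the right dependence on $d$, we imitate the quantum mean estimator of \citet{cornelissen2022} with polynomials in the population law.
Our learner and our proofs are classical.

\subsection{Contributions}
\begin{enumerate}
\item We construct a \textbf{debiased confidence set} of radius $O(H\Phi)$ (Theorem~\ref{thm:confidence}).
Up to a universal constant this is never larger than \eqref{eq:old}, and it needs no assumption on transition supports.
\item We deduce a \textbf{sharper Nash-gap guarantee} under adaptive coverage (Theorem~\ref{thm:gap}).
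Given enough episodes, gap $\eps$ requires snapshots of size $\min\{\eps^{-2},\sqrt d/\eps\}$ in place of $\eps^{-2}$.
\item We prove a \textbf{matching lower bound} in all parameters at once (Theorem~\ref{thm:minimax}).
\end{enumerate}
Table~\ref{tab:regimes} lists the regimes.
The factors involving $\tau$ disappear at every sample size.
The further gain in $K$ is logarithmic when $N$ is polynomial in $K$, and the floor is reached when $N$ is exponential in $K$.
The lower bound shows that no learner can do better.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Regime & \citet{makkar2026} & Minimax rate\\
\midrule
$N\le K$ & $\sqrt{\log(e/\tau)/N}+(\tau K)^{-1/2}$ & $N^{-1/2}$\\
$0\le\log(N/K)\le d$ & $(\tau K)^{-1/2}$ & $K^{-1/2}$\\
$d\le\log(N/K)\le K$ & $(\tau K)^{-1/2}$ & $\sqrt{d/(K\log(N/K))}$\\
$\log(N/K)\ge K$ & $(\tau K)^{-1/2}$ & $\sqrt d/K$\\
\bottomrule
\end{tabular}
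\caption{Order of the Nash gap for $d\le K$, with $H$, $\lambda$, $|\Theta|$ and coverage fixed.
For $d\ge K$ the minimax rate is $N^{-1/2}+K^{-1/2}$.}
\label{tab:regimes}
\end{table}

\subsection{Notation}
The probability simplex over a finite set $\cX$ is $\Delta(\cX)$.
We write $\tv(p,q)=\frac12\sum_x|p(x)-q(x)|$ and $\hel^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.
Recall that $\hel^2\le\tv\le\sqrt{2\hel^2}$ and that $\hel^2$ is subadditive over product measures.
The norm $\|\cdot\|$ is Euclidean, and $[p]=\{1,\dots,p\}$.
For $j=1,2$, let $\|Z\|_{\psi_j}=\inf\{a>0:\EE\exp(|Z/a|^j)\le2\}$.
The letters $c,C$ denote positive universal constants whose values may change between occurrences.
Sums over $h$ run from $0$ to $H-1$.

\section{Mean-Field Games with Low-Dimensional Representations}

We recall the setting of \citet{makkar2026}.
The state space $\cX$ and the action space $\cA$ are finite, the initial law $\mu_0$ is known, and $\Pi$ is the set of non-stationary Markov policies.
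We abbreviate $y=(x,a)$.

A model $\theta$ consists of feature maps $f_h^\theta\colon\cX\times\cA\to\RR^d$, rewards $r_h^\theta(y,m)\in[0,1]$ and kernels $T_h^\theta(\cdot\mid y,m)\in\Delta(\cX)$, where $m\in\RR^d$.
Starting from $\mu_0^{\theta,\eta}=\mu_0$, a population policy $\eta$ generates
\[
\nu_h^{\theta,\eta}(x,a)=\mu_h^{\theta,\eta}(x)\eta_h(a\mid x),\qquad
m_h^{\theta,\eta}=\EE_{\nu_h^{\theta,\eta}}f_h^\theta,\qquad
\mu_{h+1}^{\theta,\eta}=\sum_y\nu_h^{\theta,\eta}(y)\,T_h^\theta(\cdot\mid y,m_h^{\theta,\eta}).
\]
A representation path $z=(z_0,\dots,z_{H-1})$ defines a Markov decision process with rewards $r_h^\theta(\cdot,z_h)$ and kernels $T_h^\theta(\cdot\mid\cdot,z_h)$.
Let $v_h^{\theta,\pi}(x,z)\in[0,H-h]$ be the value of $\pi$ in this process from state $x$ at stage $h$.
The value of $\pi$ against $\eta$ is $J_\theta(\pi;\eta)=\EE_{X\sim\mu_0}v_0^{\theta,\pi}(X,m^{\theta,\eta})$.

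A superscript $\star$ refers to the true model $\theta^\star$, and $J=J_{\theta^\star}$.
The Nash gap is
\[
\gap(\eta)\coloneqq\sup_{\pi\in\Pi}J(\pi;\eta)-J(\eta;\eta)\in[0,H],
\]
and an equilibrium is a policy with zero gap.

\section{Offline Mean-Field RL Framework}

\subsection{Candidate mean-field models}
The learner knows a finite class $\Theta$ and the constants below.

\begin{assumption}[Realizability]\label{ass:real}
$\theta^\star\in\Theta$.
\end{assumption}
\begin{assumption}[Bounded features]\label{ass:bound}
Every $f_h^\theta$ takes values in $\cB_f=\{m:\|m\|\le B_f\}$.
\end{assumption}
\begin{assumption}[Continuity]\label{ass:lip}
On $\cB_f$, every map $m\mapsto r_h^\theta(y,m)$ is $L_{r,h}$-Lipschitz, and every map $m\mapsto T_h^\theta(\cdot\mid y,m)$ is $L_{T,h}$-Lipschitz in total variation.
With $L_h^2=L_{r,h}^2+L_{T,h}^2$, we have $B_f^2\sum_hL_h^2\le H\lambda^2$.
\end{assumption}

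These are the assumptions of \citet{makkar2026} with the floor $\tau$ deleted.
Outside $\cB_f$ we redefine each model by projecting $m$ onto $\cB_f$.
This leaves the game unchanged and makes the Lipschitz bounds hold on $\RR^d$.

\subsection{Offline data}
The $N$ episodes are independent.
Episode $n$ has an unobserved behavior policy $\rho_n$, drawn from an unknown law $\fp$ on $\Pi$.
We observe the trajectory $(Y_{n,h},R_{n,h},X_{n,h+1})_{h<H}$ of an agent who plays $\rho_n$ against $\rho_n$, where $Y_{n,h}=(X_{n,h},A_{n,h})$ and $R_{n,h}=r_h^\star(Y_{n,h},m_h^{\star,\rho_n})$.
For each $h$ we also observe a snapshot of $K$ independent draws from $\nu_h^{\star,\rho_n}$.
Given $\rho_n$, the snapshots are jointly independent of the trajectory.
Snapshots at different stages may depend on one another in any way.

The mean of a candidate feature map along the true flow is $\bar m_h^{\theta,\rho}\coloneqq\EE_{\nu_h^{\star,\rho}}f_h^\theta$.

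\subsection{Learning algorithm}
\label{sec:algorithm}
A point estimate of a representation from $K$ samples has worst-case mean squared error of order $1/K$.
The next result gives a random \emph{signed} measure whose expectation is a probability law with a smaller mean squared error.
The price is a larger total variation, whose effect averages out over episodes.

\begin{proposition}[Debiased snapshots]
\label{prop:debias}
Let $F\colon\cX\times\cA\to\RR^{d'}$ satisfy $\|F\|\le B$, and let $D\in[K]$.
There is a rule that maps each snapshot to a signed Borel measure $\widehat Q$ on $\RR^{d'}$, of total mass one and total variation norm at most $6^D$, with the following properties.
If the snapshot is drawn from any law $\nu$, and $m=\EE_\nu F$, then
\begin{enumerate}
\item[(a)] $Q=\EE\widehat Q$ is a probability measure, and $\displaystyle\int\|z-m\|^2\,Q(dz)\le C\,\frac{B^2}{K}\min\Bigl\{1,\frac{d'}{D}\Bigr\}$;
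\item[(b)] $\widehat Q$ is concentrated on a ball with center $m$ and random radius $\varrho$, where $\|\varrho^2\|_{\psi_1}\le CB^2D^2/K$.
\end{enumerate}
\end{proposition}

The construction is in App.~\ref{app:debias}.
For $D=1$ it returns the point mass at the empirical representation.
Our algorithm takes a degree $D$ and tolerances $\beta,\eopt$, and has three steps.

\paragraph{Step 1: pairwise comparisons.}
Order $\Theta$ arbitrarily and consider a pair $\theta<\theta'$.
Apply Proposition~\ref{prop:debias} to snapshot $(n,h)$ with $F=(f_h^\theta,f_h^{\theta'})$.
This gives a signed measure $\widehat Q_{n,h}$ on points $z=(z^\theta,z^{\theta'})\in\RR^{2d}$.
For $\vartheta\in\{\theta,\theta'\}$, define
\begin{align*}
S_{n,h}(z)&\coloneqq\bigl\{x':T_h^\theta(x'\mid Y_{n,h},z^\theta)>T_h^{\theta'}(x'\mid Y_{n,h},z^{\theta'})\bigr\},\\
\ell_{n,h}^\vartheta(z)&\coloneqq\bigl(R_{n,h}-r_h^\vartheta(Y_{n,h},z^\vartheta)\bigr)^2
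+\bigl(\one\{X_{n,h+1}\in S_{n,h}(z)\}-T_h^\vartheta(S_{n,h}(z)\mid Y_{n,h},z^\vartheta)\bigr)^2.
\end{align*}
Set $\Gamma(\theta,\theta)=0$ and
\[
\Gamma(\theta,\theta')=-\Gamma(\theta',\theta)\coloneqq\frac1N\sum_{n=1}^N\sum_h\int\bigl(\ell_{n,h}^\theta-\ell_{n,h}^{\theta'}\bigr)\,d\widehat Q_{n,h}.
\]

\paragraph{Step 2: confidence set.}
Keep the models that lose no comparison by more than $\beta$:
\[
\cC(\beta)\coloneqq\bigl\{\theta\in\Theta:\Gamma(\theta,\theta')\le\beta\text{ for all }\theta'\in\Theta\bigr\}.
\]

\paragraph{Step 3: planning.}
This step is the one used by \citet{makkar2026}.
Let $\overline J$ and $\underline J$ be the maximum and minimum of $J_\theta$ over $\cC(\beta)$.
Return an $\eopt$-approximate minimizer $\widehat\eta$ of
\[
\widehat{\gap}(\eta)\coloneqq\sup_{\pi\in\Pi}\overline J(\pi;\eta)-\underline J(\eta;\eta).
\]
If $\cC(\beta)$ is empty, return any policy.

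\section{Minimax Representation Learning in Mean-Field RL}

We first bound the prediction loss of the models in $\cC(\beta)$.
We then transfer this bound to values and to the Nash gap, and finally show that the resulting rate is optimal.

\subsection{Model confidence from data}
Define the prediction loss
\[
\cL(\theta)\coloneqq\sum_h\EE_{\rho\sim\fp}\EE_{Y\sim\nu_h^{\star,\rho}}
\Bigl[\bigl(r_h^\theta(Y,\bar m_h^{\theta,\rho})-r_h^\star(Y,m_h^{\star,\rho})\bigr)^2
+\tv\bigl(T_h^\theta(\cdot\mid Y,\bar m_h^{\theta,\rho}),T_h^\star(\cdot\mid Y,m_h^{\star,\rho})\bigr)^2\Bigr]
\]
and its level sets $\Theta_s\coloneqq\{\theta\in\Theta:\cL(\theta)\le s\}$.

\begin{theorem}[Debiased confidence event]
\label{thm:confidence}
Suppose Assumptions~\ref{ass:real}--\ref{ass:lip} hold.
Let $\delta\in(0,1)$ and $u\ge\log(4|\Theta|/\delta)$.
Choose
\[
D=\lceil\Lambda(u)/5\rceil,\qquad\beta=C_\beta H\Phi(u),\qquad s=8\beta,
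\]
where $C_\beta$ is a sufficiently large universal constant.
Then $\theta^\star\in\cC(\beta)\subseteq\Theta_s$ with probability at least $1-\delta$.
\end{theorem}

See App.~\ref{app:confidence} for the proof.

\begin{remark}[The plug-in criterion cannot attain this radius]
Take $H=1$, one state, actions $\pm1$, the feature $f(a)=a$, and uniform behavior.
Let $r^\star(y,m)=(1+m)/2$, and let the only other model have $r^\theta\equiv\frac12+\frac1{4\sqrt K}$.
As $N\to\infty$, the plug-in risks of $\theta^\star$ and $\theta$ tend to $1/(4K)$ and $1/(16K)$.
The confidence set of \citet{makkar2026} therefore eventually contains $\theta$, whatever its tolerance.
Here $\cL(\theta)=1/(16K)$, while the radius in Theorem~\ref{thm:confidence} tends to $O(K^{-2})$.
\end{remark}

\subsection{Value transfer through Bellman residuals}
Following \citet{makkar2026}, define the logged Bellman residual
\[
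\fb_h^{\theta,\pi}(y;\rho)\coloneqq r_h^\theta(y,\bar m_h^{\theta,\rho})-r_h^\star(y,m_h^{\star,\rho})
+\sum_{x'}\bigl(T_h^\theta(x'\mid y,\bar m_h^{\theta,\rho})-T_h^\star(x'\mid y,m_h^{\star,\rho})\bigr)v_{h+1}^{\theta,\pi}(x',\bar m^{\theta,\rho}),
\]
its norm $\|\fb^{\theta,\pi}\|_{\log}^2\coloneqq\sum_h\EE_{\rho\sim\fp}\EE_{Y\sim\nu_h^{\star,\rho}}\fb_h^{\theta,\pi}(Y;\rho)^2$, and the coverage coefficients
\[
\kappa(\pi;\eta;s)\coloneqq\max_{\theta\in\Theta_s}\frac{(J_\theta(\pi;\eta)-J(\pi;\eta))^2}{\|\fb^{\theta,\pi}\|_{\log}^2},
\qquad
\kuni(\eta;s)\coloneqq\sup_{\pi\in\Pi}\kappa(\pi;\eta;s).
\]
Here $0/0=0$, and a positive number divided by zero is $+\infty$.

Continuation values lie in $[0,H-1]$.
Hence $|\fb_h^{\theta,\pi}|$ is at most the reward error plus $H-1$ times the total variation error.
By Cauchy--Schwarz, $\|\fb^{\theta,\pi}\|_{\log}^2\le a_H\cL(\theta)$, where $a_H=1+(H-1)^2\le H^2$.
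Consequently, for $s>0$,
\begin{equation}
\label{eq:transfer}
|J_\theta(\pi;\eta)-J(\pi;\eta)|\le R_s(\pi;\eta)\coloneqq\sqrt{a_Hs\,\kappa(\pi;\eta;s)}
\qquad\text{for all }\theta\in\Theta_s.
\end{equation}

\subsection{Nash-gap guarantee}
Write $\subopt_\eta(\tilde\pi)\coloneqq\sup_\pi\overline J(\pi;\eta)-\overline J(\tilde\pi;\eta)$.

\begin{theorem}[Adaptive Nash-gap bound at the debiased radius]
\label{thm:gap}
In the setting of Theorem~\ref{thm:confidence}, with $s=8C_\beta H\Phi(u)$, the following holds with probability at least $1-\delta$.
For every $\eta\in\Pi$,
\[
\gap(\widehat\eta)\le\eopt+\gap(\eta)+R_s(\eta;\eta)+\inf_{\tilde\pi\in\Pi}\bigl\{R_s(\tilde\pi;\eta)+\subopt_\eta(\tilde\pi)\bigr\}.
\]
\end{theorem}

\begin{corollary}[Equilibrium rate]
\label{cor:rate}
On the same event, for every equilibrium $\eta_\star$,
\[
\gap(\widehat\eta)\le\eopt+C\sqrt{\kuni(\eta_\star;s)H^3}
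\left[\sqrt{\frac uN}+\frac{\lambda}{\sqrt K}\min\Bigl\{1,\sqrt{\frac d{\Lambda(u)}}\Bigr\}\right].
\]
\end{corollary}

Both are proved in App.~\ref{app:gap}.
The form of the inequality is that of \citet[Theorem~2]{makkar2026}.
The improvement is in the radius $s$ and in the weaker assumptions.

\begin{remark}[Localization]
For $s=\infty$ our coefficient $\kappa$ equals theirs.
For finite $s$, they define level sets by Hellinger distance and we use total variation.
Under their assumptions one can intersect the two confidence sets.
The proof of Theorem~\ref{thm:gap} then applies, with failure probability $2\delta$ and with the maximum in $\kappa$ restricted to both level sets.
Any benefit of their localization can therefore be kept.
\end{remark}

\subsection{A matching lower bound}
Fix integers $N,K,d\ge1$ and $H,M\ge2$, and reals $\lambda>0$ and $\kappa_0\ge1$.
A \emph{problem} is a tuple $(\cX,\cA,\mu_0,\Theta)$ with $|\Theta|\le M$ that satisfies Assumptions~\ref{ass:bound} and~\ref{ass:lip}.
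An \emph{instance} of it is a data law, specified by $\theta^\star\in\Theta$, $\fp$ and the dependence between stages, such that $\kuni(\eta_\star;\infty)\le\kappa_0$ for some equilibrium $\eta_\star$.
The minimax gap $\fM$ is the infimum of the numbers $\Delta$ with the following property: every problem has a learner, possibly randomized, that achieves $\gap(\widehat\eta)\le\Delta$ with probability at least $3/4$ on each of its instances.

\begin{theorem}[Minimax Nash gap]
\label{thm:minimax}
For all values of these parameters,
\[
c\min\Bigl\{H,\sqrt{\kappa_0H^3\Phi(\log M)}\Bigr\}\ \le\ \fM\ \le\ C\min\Bigl\{H,\sqrt{\kappa_0H^3\Phi(\log M)}\Bigr\}.
\]
The lower bound holds even if the feature map is known, snapshots are conditionally independent across stages, and all nonzero transition probabilities are at least $1/(8H)$.
\end{theorem}

The proof is in App.~\ref{app:lower}.
As $N\to\infty$, the rate becomes $\min\{H,\lambda\sqrt{\kappa_0H^3\min\{d,K\}}/K\}$.
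Finite snapshots thus impose an error floor on every learner, and its order is $K^{-1/2}$ only when $d\gtrsim K$.

\section{Related Work}

\paragraph{Mean-field RL and offline games.}
\citet{chen2021} study offline mean-field RL under invariance, and \citet{huang2024} study model-based mean-field RL with general function approximation.
In offline Markov games, \citet{cui2022} identified the role of unilateral coverage, and \citet{zhang2023} introduced the adaptive bound that trades coverage against response suboptimality.
The problem studied here, with an unknown representation and sampled populations, is due to \citet{makkar2026}.

\paragraph{Learning from many small samples.}
Regression on sampled distributions is usually analyzed through plug-in embeddings \citep{szabo2016}.
For $N$ coins tossed $K$ times each, the law of the biases can be learned to Wasserstein error $O(1/K)$ when $N$ is exponential in $K$ \citep{li2015,tian2017}.
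\citet{vinayak2019} obtain the rate $(K\log N)^{-1/2}$ in an intermediate range.
Our Lemma~\ref{lem:priors} is a multivariate form of their local moment-matching lower bound.
\citet{li2015} also treat mixtures on a low-dimensional subspace, with snapshot sizes that are large polynomials in the dimension and the inverse accuracy.

\paragraph{Polynomials from quantum algorithms.}
The output probabilities of a quantum query algorithm are low-degree polynomials in its input \citep{beals2001}.
\citet{cornelissen2022} estimate a $d$-dimensional mean with about $D\ge d$ queries to error $\sqrt d/D$, up to logarithmic factors.
They combine the Fourier sampling of \citet{jordan2005} with the fact that a random projection of a bounded vector is usually small.
App.~\ref{app:debias} follows this design.
It also uses dyadic truncation as in \citet{heinrich2002}, and a geometric repetition schedule as in robust phase estimation \citep{kimmel2015}.
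We give a direct proof because we need a mean-square bound without logarithmic losses.
\citet{wang2026} applies quantum arguments to other classical functional estimation problems.

\paragraph{Testing in total variation.}
The sets $S_{n,h}(z)$ are Scheff\'e sets \citep{devroye2001}, which \citet{sun2019} extended to conditional laws in model-based RL.
We regress their indicators with squared loss.
This gives a fast rate in squared total variation and avoids likelihood ratios.

\section{Conclusion and Future Work}
We have determined the minimax Nash gap for offline learning of mean-field representations over finite Lipschitz classes.
Low dimension reduces the snapshot error precisely when $d$ is small compared with $\Lambda$, and no transition floor is needed.

Three questions remain.
Our learner enumerates $\Theta$ and is not computationally efficient.
Our upper bound covers $H=1$, but the lower bound uses transitions and requires $H\ge2$.
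Finally, we show that the dependence on $\kuni$ is optimal, but we do not identify the weakest coverage condition for an individual game.

\appendix
\section{Proofs of the Upper Bounds}

Besides the Hoeffding and bounded-differences inequalities, we use two classical results.
\begin{enumerate}
\item[(F1)] \emph{Jackson's theorem} \citep[Chapter~1]{rivlin1981}.
There is $C_J\ge1$ such that, for every $L$-Lipschitz $\phi\colon[-1,1]\to\mathbb C$ with $|\phi|\le1$ and every integer $k\ge0$, some polynomial $P$ of degree at most $k$ satisfies $|P|\le1$ and $|P-\phi|\le C_JL/(k+1)$ on $[-1,1]$.
This follows from the usual real form by approximating the real and imaginary parts and dividing by $\max\{1,\|P\|_\infty\}$.
\item[(F2)] \emph{Moment generating functions} \citep[Sections~2.5--2.7]{vershynin2018}.
We have $\log\EE e^{t(Z-\EE Z)}\le Ct^2a^2$ for all $t$ if $\|Z\|_{\psi_2}\le a$, and for $|t|\le c/a$ if $\|Z\|_{\psi_1}\le a$.
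\end{enumerate}
We also use the following bound, obtained by expanding the fourth power.
If $\bar W$ is the average of $k$ independent copies of a random vector $W$ with mean $m$, then
\begin{equation}
\label{eq:fourth}
\EE\|\bar W-m\|^4\le3k^{-2}\,\EE\|W-m\|^4.
\end{equation}

\subsection{Debiased snapshots}
\label{app:debias}

In this subsection we write $d$ for $d'$.
Fix a finite set $\cW\subset\RR^d$ and $\sigma>0$.
For $\nu\in\Delta(\cW)$ let $m_\nu$ be its mean, and call $\nu$ \emph{regular} if $\EE_{W\sim\nu}\|W-m_\nu\|^4\le\sigma^4$.

A \emph{kernel of degree at most $D$} is a family of Borel probability measures $(Q_\nu)_{\nu\in\Delta(\cW)}$ on a Euclidean space that is a polynomial of degree at most $D$ in the coordinates of $\nu$, with finite signed measures as coefficients.
One draw from $\nu$ is a kernel of degree one.
Running kernels independently adds their degrees, and applying a Borel map to the output does not increase the degree.

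We construct a kernel that is concentrated near $m_\nu$ for regular $\nu$, and then estimate it without bias.

\begin{lemma}[A bounded polynomial for a phase]
\label{lem:phase}
For $t>0$ and $\chi\colon\cW\to\RR$, there is a complex polynomial $a(\nu)$ of degree at most $Ct$ such that $|a|\le1$ on $\Delta(\cW)$ and
\[
|a(\nu)-e^{\ii t\EE_\nu\chi}|\le1/40\qquad\text{whenever }\EE_\nu\chi^4\le1.
\]
For fixed $t$, its coefficients are bounded Borel functions of $\chi$.
\end{lemma}

\begin{proof}
Let $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$.
The linear forms
\[
\mu_j^\pm(\nu)=2^{-j}\,\EE_\nu\bigl[|\chi|\one\{\pm\chi\in I_j\}\bigr]
\]
take values in $[0,1]$ and satisfy $\EE_\nu\chi=\sum_j2^j(\mu_j^+-\mu_j^-)$.
If $\EE_\nu\chi^4\le1$, then $\mu_j^\pm\le16^{1-j}$ by Markov's inequality.

The function $\phi_j(s)=\exp(\ii t2^j\min\{s^2,16^{1-j}\})$ on $[-1,1]$ is even, with Lipschitz constant at most $8t2^{-j}$.
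Put $\delta_j=2^{-j/2}/320$ and $k_j=\lfloor8C_Jt2^{-j}/\delta_j\rfloor\le Ct2^{-j/2}$.
By (F1) and symmetrization, $\phi_j$ is within $\delta_j$ of an even polynomial $P_j(s^2)$ of degree at most $k_j$ in $s$, with $|P_j|\le1$ on $[0,1]$.
When $k_j=0$ we may take $P_j=1$, because then $8t2^{-j}<\delta_j$.
Define the finite product
\[
a(\nu)=\prod_{j\ge0}P_j(\mu_j^+(\nu))\,\overline{P_j(\mu_j^-(\nu))}.
\]
Its degree is at most $\sum_jk_j\le Ct$, and $|a|\le1$.
If $\EE_\nu\chi^4\le1$, then $|P_j(\mu_j^\pm)-e^{\ii t2^j\mu_j^\pm}|\le\delta_j$ for every $j$.
The total error is at most $2\sum_j\delta_j\le1/40$.
The polynomials $P_j$ do not depend on $\chi$, which gives the last claim.
\end{proof}

\begin{lemma}[Fourier sampling]
\label{lem:fourier}
For $r>0$ there is a kernel on $\RR^d$ of degree at most $1+C\sigma\sqrt d/r$ such that $Q_\nu(\|z-m_\nu\|\le r)\ge3/4$ for every regular $\nu$.
\end{lemma}

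\begin{proof}
Put $\omega=10\sqrt d/r$ and $t=20\omega\sigma$.
Let $\varphi$ be the density of $\mathcal N(0,\omega^2I_d)$, and let $\cF$ be the unitary Fourier transform on $L^2(\RR^d)$.
For $w_0\in\cW$ and $\xi\in\RR^d$, let $a_{w_0,\xi}$ be the polynomial of Lemma~\ref{lem:phase} for $\chi(w)=\langle\xi,w-w_0\rangle/t$.
Set
\[
\Psi_{w_0,\nu}(\xi)=e^{\ii\langle\xi,w_0\rangle}a_{w_0,\xi}(\nu)\sqrt{\varphi(\xi)}.
\]
By Plancherel's theorem, the density $\sum_{w_0}\nu(w_0)|\cF\Psi_{w_0,\nu}|^2$ has mass at most one for every $\nu$.
Define $Q_\nu$ by this density, with the missing mass placed at the origin.
Since $\Psi_{w_0,\nu}$ is a polynomial in $\nu$ with coefficients in $L^2$, the density is a polynomial with coefficients in $L^1$.
Thus $Q$ is a kernel of degree at most $1+Ct$.

Let $\nu$ be regular, and write $m=m_\nu$.
For independent $W,W_0\sim\nu$ and $\xi\sim\varphi$,
\[
\EE\langle\xi,W-W_0\rangle^4/t^4=3\omega^4\,\EE\|W-W_0\|^4/t^4\le48/20^4.
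\]
The condition $\EE_\nu\chi^4\le1$ therefore fails with probability at most $48/20^4$ over $(W_0,\xi)$.
With $\Psi(\xi)=e^{\ii\langle\xi,m\rangle}\sqrt{\varphi(\xi)}$, we get
\[
\EE\|\Psi_{W_0,\nu}-\Psi\|_{L^2}^2\le40^{-2}+4\cdot48/20^4\le20^{-2}.
\]
The function $|\cF\Psi|^2$ is the density of $\mathcal N(m,I_d/(4\omega^2))$.
Its mass outside the ball $\{\|z-m\|\le r\}$ is at most $d/(4\omega^2r^2)=20^{-2}$.
Plancherel's theorem and the triangle inequality in $L^2(\nu\otimes dz)$ now give
$Q_\nu(\|z-m\|\le r)^{1/2}\ge1-\frac1{20}-\frac1{20}$, and $0.9^2\ge3/4$.
\end{proof}

\begin{lemma}[Mean-square accuracy]
\label{lem:kernel}
For every integer $D\ge1$ there is a kernel on $\RR^d$ of degree at most $D$ such that
\begin{enumerate}
\item[(i)] $\int\|z-m_\nu\|^2Q_\nu(dz)\le C\sigma^2\min\{d,D\}/D^2$ for every regular $\nu$;
\item[(ii)] for every $\nu$, the measure $Q_\nu$ is concentrated within distance $6\sigma$ of the convex hull of $\operatorname{supp}\nu$.
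\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_0\ge1$ be a large constant.
If $D\le C_0d$, use the average of $D$ draws, whose mean squared error is at most $\sigma^2/D$.

Otherwise put $r=C_0\sigma\sqrt d/D<\sigma$ and $r_j=2^jr$.
Let $L\ge1$ be the first index with $r_L\ge\sigma$, so that $r_L<2\sigma$.
For each $j<L$, run $24(j+1)$ independent copies of Lemma~\ref{lem:fourier} with radius $r_j/3$.
Let $V_j$ be the first output that is within $2r_j/3$ of more than half of the outputs, or the first output if there is none.
Let $V_L$ be the average of $\lceil D/2\rceil$ draws from $\nu$.
Set $U_L=V_L$ and, for $j=L-1,\dots,0$,
\[
U_j=\begin{cases}V_j&\text{if }\|V_j-U_{j+1}\|\le3r_j,\\U_{j+1}&\text{otherwise.}\end{cases}
\]
Let $Q_\nu$ be the law of $U_0$.

Since $r_j<\sigma$ for $j<L$, each copy at level $j$ has degree at most $C\sigma\sqrt d/r_j=CD2^{-j}/C_0$.
For large $C_0$ these degrees sum to at most $\lfloor D/2\rfloor$, so the total degree is at most $D$.
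We always have $\|U_0-U_j\|\le\sum_{i<j}3r_i\le3r_j$.
Taking $j=L$ proves (ii).

Now let $\nu$ be regular, and call level $j$ good if $\|V_j-m_\nu\|\le r_j$.
A level $j<L$ is good whenever more than half of its outputs lie within $r_j/3$ of $m_\nu$.
By Hoeffding's inequality, it is bad with probability at most $e^{-3(j+1)}\le8^{-j}$.
If levels $j,\dots,L$ are good, downward induction gives $U_j=V_j$, and hence $\|U_0-m_\nu\|\le4r_j$.
If level $L$ is bad, then $\|V_L-m_\nu\|>r_L\ge\sigma$ and $\|U_0-m_\nu\|\le4\|V_L-m_\nu\|$.
Splitting according to the highest bad level and using \eqref{eq:fourth},
\[
\EE\|U_0-m_\nu\|^2\le16r^2+\sum_{j<L}8^{-j}(8r_j)^2+\frac{16}{\sigma^2}\EE\|V_L-m_\nu\|^4
\le144r^2+\frac{192\sigma^2}{D^2}.
\]
This proves (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:debias}]
We may assume $B>0$.
Form $D$ disjoint blocks of $k=\lfloor K/D\rfloor\ge K/(2D)$ samples, and let $W_1,\dots,W_D$ be the block averages of $F$.
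They are independent, with a common law $\nu'$ of mean $m$, on a finite set $\cW$ that depends only on $F$ and $k$.
By \eqref{eq:fourth}, $\nu'$ is regular for $\sigma=3B/\sqrt k$, and $\sigma^2\le18B^2D/K$.

Take the kernel of Lemma~\ref{lem:kernel}.
For nonempty $I\subseteq[D]$, let $\nu_I$ be the empirical law of $(W_i)_{i\in I}$.
Define $\widehat Q$ by the polarization formula
\[
\widehat Q=\frac1{D!}\sum_{\emptyset\ne I\subseteq[D]}(-1)^{D-|I|}\,|I|^D\,Q_{\nu_I}.
\]
Each $Q_{\nu_I}$ is a probability measure.
The total variation norm of $\widehat Q$ is therefore at most $2^DD^D/D!\le(2e)^D\le6^D$.
Its mass is one, because $\sum_I(-1)^{D-|I|}|I|^D=D!$.

Multiplying monomials by powers of $\sum_w\mu(w)=1$, we can write
$Q_\mu=\sum_{w\in\cW^D}\mu(w_1)\cdots\mu(w_D)\,\Xi_w$ for all $\mu\in\Delta(\cW)$, with fixed signed measures $\Xi_w$.
Then
\[
|I|^DQ_{\nu_I}=\sum_{(i_1,\dots,i_D)\in I^D}\Xi_{(W_{i_1},\dots,W_{i_D})}.
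\]
In the alternating sum, inclusion--exclusion keeps exactly the index tuples that are permutations of $[D]$.
Hence $\EE\widehat Q=Q_{\nu'}$, and Lemma~\ref{lem:kernel}(i) gives (a).

By Lemma~\ref{lem:kernel}(ii), we can take $\varrho=\max_i\|W_i-m\|+6\sigma$.
The variable $\|W_i-m\|$ has mean at most $B/\sqrt k$, and it changes by at most $2B/k$ when one sample changes.
The bounded-differences inequality gives $\bigl\|\|W_i-m\|^2\bigr\|_{\psi_1}\le C\sigma^2$.
Since $\varrho^2\le2\sum_i\|W_i-m\|^2+72\sigma^2$, we get $\|\varrho^2\|_{\psi_1}\le CD\sigma^2$, which is (b).
\end{proof}

\subsection{The confidence event}
\label{app:confidence}

\begin{lemma}[Comparison with the true model]
\label{lem:compare}
Fix $\theta\ne\theta^\star$, $D\in[K]$ and $u>0$, and put $b_D=\frac{H\lambda^2}{K}\min\{1,d/D\}$.
With probability at least $1-4e^{-u}$,
\[
\Gamma(\theta,\theta^\star)\ge\frac{\cL(\theta)}4-C\Bigl(b_D+\frac{Hu}N+e^{4D}\max\Bigl\{1,\frac{H\lambda^2}K\Bigr\}\frac uN\Bigr).
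\]
\end{lemma}

\begin{proof}
\emph{Decomposition.}
Fix $(n,h)$ and suppress these indices.
Write $z=(z^\theta,z^\star)$, $m=(\bar m^{\theta,\rho},m^{\star,\rho})$ and $\epsilon(z)=L_h\|z-m\|$.
Let $\Delta_r$ and $\Delta_T$ be the absolute reward error and the total variation error that appear in $\cL(\theta)$, evaluated at $(\rho,Y)$.
Put $\Delta^2=\Delta_r^2+\Delta_T^2$ and
\[
q^\theta=T^\theta(S(z)\mid Y,z^\theta),\qquad q^\star=T^\star(S(z)\mid Y,z^\star),\qquad q=T^\star(S(z)\mid Y,m^{\star,\rho}).
\]
Expanding the squares gives
\[
\ell^\theta(z)-\ell^{\theta^\star}(z)=\Delta^2+\alpha(z)+2(q^\star-q^\theta)\bigl(\one\{X_{h+1}\in S(z)\}-q\bigr),
\]
where
\[
\alpha(z)=(r^\theta(Y,z^\theta)-R)^2-(r^\star(Y,z^\star)-R)^2+(q^\theta-q)^2-(q^\star-q)^2-\Delta^2.
\]
In either ordering of the pair, $|q^\theta-q^\star|=\tv(T^\theta(\cdot\mid Y,z^\theta),T^\star(\cdot\mid Y,z^\star))$.
Assumption~\ref{ass:lip} therefore gives
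\[
\bigl||q^\theta-q^\star|-\Delta_T\bigr|\le2\epsilon,\quad
|q^\star-q|\le\epsilon,\quad
\bigl||r^\theta(Y,z^\theta)-R|-\Delta_r\bigr|\le\epsilon,\quad
|r^\star(Y,z^\star)-R|\le\epsilon.
\]
It follows that
\begin{equation}
\label{eq:alpha}
|\alpha|\le8\Delta\epsilon+12\epsilon^2\le\Delta^2/8+140\epsilon^2.
\end{equation}
Because $\widehat Q_{n,h}$ has mass one,
\[
N\,\Gamma(\theta,\theta^\star)=\sum_nW_n+\sum_nZ_n+\sum_{n,h}\xi_{n,h},
\]
where $W_n=\sum_h\Delta_{n,h}^2$, $Z_n=\sum_h\int\alpha_{n,h}\,d\widehat Q_{n,h}$, and $\xi_{n,h}$ is the integral of the last term of the expansion.
Let $\varrho_{n,h}$ be the radius in Proposition~\ref{prop:debias}(b).
Put $G_n=\sum_hL_h^2\varrho_{n,h}^2$, $W=\sum_nW_n$ and $G=\sum_nG_n$.
We prove four inequalities, each of which fails with probability at most $e^{-u}$.

\emph{Signal.}
The $W_n$ are independent, lie in $[0,2H]$, and have mean $\cL(\theta)$.
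Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\EE e^{-W_n/(2H)}\le e^{-\cL(\theta)/(4H)}$.
Markov's inequality gives
\begin{equation}
\label{eq:e1}
W\ge N\cL(\theta)/2-2Hu.
\end{equation}

\emph{Radii.}
Let $\cG$ be generated by all behavior policies and trajectories.
Given $\cG$, the snapshots of different episodes are independent, and snapshot $(n,h)$ is an i.i.d.\ sample from $\nu_h^{\star,\rho_n}$.
Proposition~\ref{prop:debias}(b) and the triangle inequality for $\|\cdot\|_{\psi_1}$ give $\EE[e^{G_n/g}\mid\cG]\le2$, where $g=CH\lambda^2D^2/K$.
Note that $g\le CD^3b_D$.
Markov's inequality gives
\begin{equation}
\label{eq:e2}
G\le g(N+u).
\end{equation}

\emph{Transition noise.}
In each episode, reveal first the behavior policy and all snapshots, and then the trajectory in order.
Just before $X_{n,h+1}$ is revealed, $\xi_{n,h}$ has conditional mean zero.
Its absolute value is at most $2\cdot6^D(\Delta_{n,h}+2L_h\varrho_{n,h})$, which is already determined.
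By Hoeffding's lemma and iterated conditioning,
$\EE\exp\bigl(-t\sum\xi_{n,h}-16t^236^D(W+G)\bigr)\le1$ for every fixed $t>0$.
Hence
\begin{equation}
\label{eq:e3}
\sum_{n,h}\xi_{n,h}\ge-16t\,36^D(W+G)-u/t.
\end{equation}

\emph{Snapshot noise.}
The functions $\alpha_{n,h}$ are $\cG$-measurable.
Proposition~\ref{prop:debias}(a), including the positivity of $Q$, and \eqref{eq:alpha} give
$\EE[Z_n\mid\cG]\ge-W_n/8-Cb_D$.
By \eqref{eq:alpha} and Cauchy--Schwarz, also $|Z_n|\le6^D(8\sqrt{W_nG_n}+12G_n)$.
Conditionally on $\cG$, therefore,
\[
\|Z_n\one\{G_n\le W_n\}\|_{\psi_2}\le20\cdot6^D\sqrt{W_ng},\qquad
\|Z_n\one\{G_n>W_n\}\|_{\psi_1}\le20\cdot6^Dg.
\]
Apply (F2) to the two parts and combine them by Cauchy--Schwarz.
For $0<t\le c/(6^Dg)$, this yields
\[
\log\EE\bigl[e^{-t(Z_n-\EE[Z_n\mid\cG])}\mid\cG\bigr]\le Ct^236^Dg(W_n+g).
\]
The $Z_n$ are conditionally independent, so Markov's inequality gives
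\begin{equation}
\label{eq:e4}
\sum_nZ_n\ge-W/8-CNb_D-Ct\,36^Dg(W+Ng)-u/t.
\end{equation}

\emph{Conclusion.}
By \eqref{eq:e2}--\eqref{eq:e4},
\[
N\,\Gamma(\theta,\theta^\star)\ge\tfrac78W-CNb_D-Ct\,36^D(1+g)(W+Ng+u)-2u/t.
\]
Choose $t=c/(36^DD^3(1+g))$ with $c$ small.
Since $g\le CD^3b_D$, the right side is at least $W/2-CNb_D-Cu/t$.
Moreover $1/t\le Ce^{4D}\max\{1,H\lambda^2/K\}$, because $36<e^4$.
Now use \eqref{eq:e1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
Write $\Lambda=\Lambda(u)\ge1$ and $x=(N/u)\min\{1,H\lambda^2/K\}$.
Note that $D\in[K]$.
It suffices to show that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:goal}
\Gamma(\theta,\theta^\star)\ge\cL(\theta)/4-\beta\qquad\text{for all }\theta\in\Theta.
\end{equation}
Indeed, antisymmetry then gives $\Gamma(\theta^\star,\theta)\le\beta$, so $\theta^\star\in\cC(\beta)$.
Every $\theta\in\cC(\beta)$ has $\Gamma(\theta,\theta^\star)\le\beta$, so $\cL(\theta)\le8\beta$.

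If $u>N$, then $D=1$, $|\Gamma|\le12H$, $\cL\le2H$ and $\Phi(u)\ge1$.
In this case \eqref{eq:goal} holds surely once $C_\beta\ge13$.

Assume $u\le N$.
By Lemma~\ref{lem:compare} and a union bound, we need only bound the three error terms of that lemma by $CH\Phi(u)$.
For the first two this follows from $D\ge\Lambda/5$.
If $x<1$, then $D=1$ and $\Lambda<2$, so the third term is at most $e^4(u/N+H\lambda^2/K)\le CH\Phi(u)$.
If $x\ge1$, then $e^{4D}\le e^4e^{4\Lambda/5}\le Ce^\Lambda/\Lambda\le Cx/\Lambda$, and the third term equals
\[
e^{4D}\frac{H\lambda^2}{Kx}\le C\frac{H\lambda^2}{K\Lambda}\le CH\Phi(u).\qedhere
\]
\end{proof}

\subsection{The Nash-gap bound and the rate corollary}
\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap} and Corollary~\ref{cor:rate}]
We apply the interval argument of \citet{zhang2023} and \citet{makkar2026} on the event of Theorem~\ref{thm:confidence}.
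Since $\theta^\star\in\cC(\beta)$, we have $\gap\le\widehat{\gap}$.
For all $\eta,\tilde\pi\in\Pi$, inequality \eqref{eq:transfer} gives
\begin{align*}
\gap(\widehat\eta)&\le\eopt+\widehat{\gap}(\eta)
=\eopt+\subopt_\eta(\tilde\pi)+\overline J(\tilde\pi;\eta)-\underline J(\eta;\eta)\\
&\le\eopt+\subopt_\eta(\tilde\pi)+R_s(\tilde\pi;\eta)+R_s(\eta;\eta)+\gap(\eta).
\end{align*}
This proves the theorem.
For the corollary, take $\eta=\eta_\star$ and let $\subopt_\eta(\tilde\pi)$ tend to zero.
Both radii are at most $H\sqrt{s\,\kuni(\eta_\star;s)}$.
\end{proof}

\section{Proof of the Minimax Theorem}
\label{app:lower}

Put $p=\lfloor\log_2M\rfloor\asymp\log M$.
The function $\Phi$ is increasing.
For $a\ge1$, concavity of the logarithm gives $\Lambda(au)\ge\Lambda(u)/a$, so $\Phi(au)\le a\Phi(u)$.
We may therefore replace $\Phi(\log M)$ by $\Phi(p)$.
The upper bound follows from $\gap\le H$ and Corollary~\ref{cor:rate}, with $\delta=1/4$, $u=5p$ and $\eopt\downarrow0$.
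The rest of this appendix proves the lower bound.

\subsection{Reduction to testing}
Index the models by $\theta\in\{\pm1\}^p$, and let $\mathsf d(\theta,\theta')$ be the fraction of coordinates in which two indices differ.
Our two constructions share the following structure, with a parameter $\gamma\in(0,1/4]$.
\begin{itemize}
\item The initial state is a type $i$, uniform on $[p]$.
The actions are two \emph{bets} $b=\pm1$ and finitely many \emph{ordinary} actions.
\item All models have the same feature map.
It depends only on the action, vanishes on bets, and has norm at most $B_f=1$.
\item An agent of type $i$ who bets $b$ at stage $0$ enters an absorbing state $(i,b)$.
It earns $\frac12+\gamma b\theta_i$ at each of the $H$ stages, including stage $0$.
\item An ordinary first action leads into a separate set of states, which is never left.
All $H$ rewards of such an agent lie in $[0,1/4]$ and do not involve $\gamma$.
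This set contains absorbing states $\oplus$ and $\ominus$, with rewards $1/4$ and $0$.
\item When the true model is $\theta$, the behavior law $\fp_\theta$ uses only ordinary actions.
\end{itemize}
In every case that we leave unspecified, the agent stays in place with reward zero.

\begin{lemma}[Betting games]
\label{lem:bet}
Suppose that such a family has the following properties for some $\eps>0$.
\begin{enumerate}
\item[(i)] Against the zero representation path, the expected return of any policy after an ordinary first action is the same in all models.
\item[(ii)] For all $\theta^\star,\theta,\pi$, we have $\|\fb^{\theta,\pi}\|_{\log}^2\ge2^{-10}\eps^2H^3\,\mathsf d(\theta,\theta^\star)$.
\item[(iii)] Indices that differ in one coordinate give data laws at total variation distance at most $1/4$.
\end{enumerate}
Then $\fM\ge2^{-8}\min\{H,\eps\sqrt{\kappa_0H^3}\}$.
\end{lemma}

\begin{proof}
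None of the hypotheses involves $\gamma$.
Choose $\gamma=\min\{1/4,\eps\sqrt{\kappa_0H}/64\}$.
Against any population, the correct bet earns $H(\frac12+\gamma)$, and every other first action earns at most $H(\frac12-\gamma)$.
Hence
\[
\gap(\eta)\ge2\gamma H\operatorname{err}(\eta),\qquad
\operatorname{err}(\eta)\coloneqq\frac1p\sum_{i=1}^p\bigl(1-\eta_0(\theta_i^\star\mid i)\bigr)\in[0,1].
\]

Let $\eta_\star$ bet correctly at stage $0$ and play a fixed bet afterwards.
It is an equilibrium, and its representation path is zero in every model.
By (i), $|J_\theta(\pi;\eta_\star)-J(\pi;\eta_\star)|\le2\gamma H\,\mathsf d(\theta,\theta^\star)$ for every $\pi$.
By (ii), $\kuni(\eta_\star;\infty)\le2^{12}\gamma^2/(\eps^2H)\le\kappa_0$.
So every index gives an instance.

We finish with Assouad's argument.
Fix a learner and two indices that differ only at $i$.
By (iii), the expectations of $1-\widehat\eta_0(\theta_i^\star\mid i)$ under these two choices of $\theta^\star$ sum to at least $3/4$.
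Averaging over indices and coordinates gives some $\theta^\star$ with $\EE\operatorname{err}(\widehat\eta)\ge3/8$.
For this model, $\operatorname{err}(\widehat\eta)>1/8$ with probability at least $2/7>1/4$.
Thus $\fM\ge\gamma H/4$.
\end{proof}

Below we use the bound $\sum_{k=1}^{H-1}k^2\ge H^3/8$, valid for $H\ge2$.

\subsection{The episode term}

\begin{lemma}
\label{lem:episodes}
$\fM\ge c\min\{H,\sqrt{\kappa_0H^3p/N}\}$.
\end{lemma}

\begin{proof}
Take zero features and dynamics that do not depend on $m$.
The ordinary actions are \emph{idle} and \emph{probe $j$}, for $j\in[p]$.
At stage $0$ they have reward zero.
Idling leads to $\ominus$, and probing $j$ leads to a state $c_{j,\theta_j}$.
At stages $h\ge1$, whatever the action, model $\theta$ behaves as follows.
The state $c_{j,\theta_j}$ is absorbing with reward zero.
The state $c_{j,-\theta_j}$ pays $1/4$ and moves to $\oplus$ when $h$ is odd.
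It pays zero and moves to $\ominus$ when $h$ is even.

Put $\eps^2=\min\{1,p/(4N)\}$.
With probability $\eps^2$, the behavior policy makes the whole population probe one uniformly chosen $j$.
Otherwise everyone idles.
At later stages everyone idles.

An ordinary first action has return zero in every model, which is (i).
Coordinate $j$ affects the data only if some episode probes $j$.
This has probability at most $N\eps^2/p\le1/4$, which gives (iii).

For (ii), suppose $\theta_j\ne\theta_j^\star$ and $j$ is probed.
The logged agent then stays at $c_{j,\theta_j^\star}$.
The value of this state under $\theta$ is $(H-h)/4$ at odd stages and zero at even stages.
The residual at an odd stage $h$ is therefore $(H-h)/4$, and
\[
\|\fb^{\theta,\pi}\|_{\log}^2\ge\eps^2\,\mathsf d(\theta,\theta^\star)\sum_{h<H,\ h\text{ odd}}\frac{(H-h)^2}{16}
\ge\frac{\eps^2H^3\,\mathsf d(\theta,\theta^\star)}{256}.
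\]
Apply Lemma~\ref{lem:bet}.
The truncation of $\eps$ at one does not affect the minimum, because $\kappa_0H\ge1$.
\end{proof}

\subsection{Separated representations with similar snapshots}

\begin{lemma}[Moment-matched priors]
\label{lem:priors}
Let $D\in[K+1]$.
There are a number $r$, finite sets $S_+,S_-\subset\RR^d$, and priors $\fq_\pm$ on $S_\pm$ with the following properties.
\begin{enumerate}
\item[(a)] $cK^{-1}\min\{1,d/D\}\le r^2\le K^{-1}$, and the sets $S_+$, $S_-$ and $\{0\}$ are at distance at least $r$ from one another.
\item[(b)] Each $m\in S_+\cup S_-$ is the mean of a law $\nu_m$ on the signed basis vectors $\{\pm e_1,\dots,\pm e_d\}$.
\item[(c)] The mixtures $P_\pm=\int\nu_m^{\otimes(K+1)}\fq_\pm(dm)$ satisfy $\tv(P_+,P_-)\le e^{-D}$.
They are equal if $D=K+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=\min\{d,D\}$ and $\vartheta=k^{3/2}/(40D)$.
Take a maximal $\vartheta$-separated subset of $[-1,1]^k$ that contains $0$.
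The balls of radius $\vartheta$ around its points cover the cube, and each has volume at most $(2\pi e/k)^{k/2}\vartheta^k$.
The set therefore has at least $(19D/k)^k$ points.
The polynomials of degree at most $D$ in $k$ variables form a space of dimension $\binom{D+k}k\le(6D/k)^k$, which is less than the number of nonzero points of the set.
So some nonzero signed measure $\varsigma$ on those points annihilates all these polynomials.
It annihilates constants, so we can scale it to make its positive and negative parts probability measures.

Let $a=\sqrt{D/(e^4(K+1))}$.
To $t\in[-1,1]^k$ associate the law with mass $(1\pm at_i)/(2k)$ at $\pm e_i$, for $i\le k$.
Its mean is $m=at/k$, padded with zeros.
Let $\fq_\pm$ be the images of the two parts of $\varsigma$ under $t\mapsto m$, and let $S_\pm$ be their supports.
Then (a) and (b) hold with $r=a\vartheta/k$, since $r^2=k/(1600e^4D(K+1))$.

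Let $P_0$ be the law of $K+1$ draws for $t=0$.
The likelihood ratios of $K+1$ draws for $t$ and for $t'$ have inner product $(1+a^2\langle t,t'\rangle/k)^{K+1}$ in $L^2(P_0)$.
When we expand this power, $\varsigma$ annihilates the terms of degree at most $D$.
Since $|\langle t,t'\rangle|\le k$,
\[
4\tv(P_+,P_-)^2\le\iint\Bigl(1+\frac{a^2\langle t,t'\rangle}k\Bigr)^{K+1}\varsigma(dt)\,\varsigma(dt')
\le4\sum_{j=D+1}^{K+1}\binom{K+1}ja^{2j}.
\]
Each summand is at most $(e(K+1)a^2/j)^j\le e^{-3j}$, and the sum is empty when $D=K+1$.
This proves (c).
\end{proof}

\subsection{The snapshot term}

The snapshot at stage $h+1$ contains $K$ outcomes of the transition at stage $h$, so it could reveal the model.
The next construction prevents this with a private sign that cancels in the population flow.

\begin{lemma}
\label{lem:snapshots}
If $x\coloneqq(N/p)\min\{1,H\lambda^2/K\}\ge H$, then
\[
\fM\ge c\min\Bigl\{H,\sqrt{\kappa_0H^3\,\tfrac{\lambda^2}K\min\{1,d/\Lambda(p)\}}\Bigr\}.
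\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:priors} with $D=\min\{K+1,\lceil3\log x+8\rceil\}\le12\Lambda(p)$.
Then $\zeta\coloneqq\tv(P_+,P_-)\le e^{-8}x^{-3}$.
Put
\[
\eps=\min\{\lambda r,1/2\},\qquad\alpha=\frac1{4H},\qquad\eps'=\min\{\eps,\alpha/2\},\qquad
g_\pm(m)=\Bigl(1-\frac{\operatorname{dist}(m,S_\mp)}r\Bigr)_+.
\]
The function $g_\pm$ is $(1/r)$-Lipschitz, equals one on $S_\mp$, and vanishes on $S_\pm\cup\{0\}$.

\emph{Models.}
An ordinary action is a triple $(j,z,w)\in[p]\times\{\pm e_1,\dots,\pm e_d\}\times\{\oplus,\ominus\}$, and its feature is $z$.
Write $\bar w$ for the other element of $\{\oplus,\ominus\}$.
The \emph{live} states are the types at stage $0$ and one further state $\circ$ at later stages.
At a live state, action $(j,z,w)$ has reward zero.
With $g=g_{\theta_j}(m)$, it leads to
\[
w\ \text{ with probability }\alpha+\eps g,\qquad
\bar w\ \text{ with probability }\alpha-\eps'g,\qquad
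\circ\ \text{ otherwise.}
\]
The first two probabilities are at least $1/(8H)$, and the last is at least $1/4$.
The kernel is Lipschitz in total variation with constant $\eps/r\le\lambda$, and the rewards do not depend on $m$.
Thus Assumptions~\ref{ass:bound} and~\ref{ass:lip} hold.
Condition (i) of Lemma~\ref{lem:bet} follows from $g_\pm(0)=0$.

\emph{Behavior.}
Independently for each stage, the behavior law draws a uniform $j\in[p]$, a sign $\iota$, and $m\sim\fq_\iota$.
If $\eps\le\alpha/2$ (Case A), the sign $\iota$ is uniform.
If $\eps>\alpha/2$ (Case B), then $\iota=\theta_j^\star$.
At that stage, in every state, the policy plays $(j,z,w)$ with independent $z\sim\nu_m$ and uniform $w$.
The representation is therefore $m$ in every model.
Given the policy, the snapshots are independent across stages.

In Case A we have $\eps'=\eps$, and the terms involving $g$ cancel on averaging over $w$.
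In Case B we have $g=0$ in the true model.
In both cases, a fraction $\alpha$ of the live population moves to each of $\oplus$ and $\ominus$ at each stage.
The population's state laws thus depend neither on $\theta^\star$ nor on the sampled policy.
The live mass at stage $h$ is $(1-2\alpha)^h\ge1/2$.

\emph{Condition (ii).}
Suppose the index $j$ drawn for stage $h$ has $\theta_j\ne\theta_j^\star$.
Then $|g_{\theta_j}(m)-g_{\theta_j^\star}(m)|=1$.
Write $v$ for the candidate continuation value.
Up to a sign that does not depend on $w$, the residual at a live state is
\[
\eps\bigl(v(w)-v(\circ)\bigr)-\eps'\bigl(v(\bar w)-v(\circ)\bigr).
\]
Its values for the two choices of $w$ differ by $(\eps+\eps')(v(\oplus)-v(\ominus))\ge\eps(H-1-h)/4$.
Its mean square over $w$ is therefore at least $\eps^2(H-1-h)^2/64$.
Multiplying by the live mass and by $\mathsf d(\theta,\theta^\star)$, and summing over $h$, gives (ii).

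\emph{Condition (iii).}
For each episode and stage, form a \emph{record} with four parts: the index $j$; the vector $\mathbf z$ of the $K+1$ features played by the logged agent and the snapshot; the logged agent's sign $w$; and the outcome $O\in\{w,\bar w,\circ\}$ that this agent would have from a live state.
These $NH$ records are i.i.d.
The data can be generated from them by a randomization that does not depend on $\theta^\star$.
Indeed, the initial type is uniform, and the states and signs in the snapshots are independent of the records and have fixed laws.
It suffices to compare the laws of the records.

Flip coordinate $i$ of $\theta^\star$.
The law of a record changes only when $j=i$, which has probability $1/p$.
Let $\mathsf h^2$ be the squared Hellinger distance between the two laws given $j=i$.

In Case B, the pair $(w,O)$ has the same law under both models and is independent of $\mathbf z$.
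The law of $\mathbf z$ is $P_+$ under one model and $P_-$ under the other.
Hence $\mathsf h^2\le\zeta$.

In Case A, $\mathbf z$ has law $\bar P=(P_++P_-)/2$ under both models.
Given $(\mathbf z,w)$, the outcome has probabilities $(\alpha+\eps\bar g,\ \alpha-\eps\bar g,\ 1-2\alpha)$, where $\bar g=P_{-\theta_i^\star}(\mathbf z)/(2\bar P(\mathbf z))$.
The flip changes $\bar g$ by $\chi=|P_+-P_-|/(2\bar P)\in[0,1]$, and $\EE_{\bar P}\chi=\zeta$.
The two probabilities that change are at least $\alpha/2$, so
\[
\mathsf h^2\le\EE_{\bar P}\frac{\eps^2\chi^2}{2\alpha}\le2H\eps^2\zeta.
\]

The two cases meet at $\eps=1/(8H)$, so in both we have $\mathsf h^2\le64\min\{1,H^2\eps^2\}\zeta$.
Recall that $\eps^2\le\lambda^2/K$ and $H\le x$.
The squared Hellinger distance between the two laws of all the records is then at most
\[
\frac{NH}p\cdot64\min\Bigl\{1,\frac{H^2\lambda^2}K\Bigr\}\zeta\le64H^2x\zeta\le64x^3\zeta\le64e^{-8}\le\frac1{32}.
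\]
Their total variation distance is at most $1/4$, which is (iii).

Finally, apply Lemma~\ref{lem:bet} and use $r^2\ge cK^{-1}\min\{1,d/\Lambda(p)\}$.
Since $\kappa_0H\ge1$, the truncation of $\eps$ at $1/2$ costs at most a factor of two.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
If $N/p<H$, Lemma~\ref{lem:episodes} already gives $\fM\ge cH$.
If $\lambda^2/K<p/N$, then $\Phi(p)\le2p/N$, and Lemma~\ref{lem:episodes} again suffices.
In the remaining case $x\ge H$, and Lemmas~\ref{lem:episodes} and~\ref{lem:snapshots} supply the two terms of $\Phi(p)$.
Both constructions use a common feature map and conditionally independent snapshots, and their nonzero transition probabilities are at least $1/(8H)$.
\end{proof}

\end{document}
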